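# Polynomial-Time Sparse Total Least-Squares with a Sharp Accuracy-Complexity Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse total least-squares (S-TLS) fits a sparse vector to a linear model whose data vector and $m\times n$ regression matrix are both perturbed. The global solver of Zhu, Leus, and Giannakis approaches the optimum over an $\ell_1$-ball of radius $\mu$, but its inner branch-and-bound loop has no polynomial complexity bound. The present paper develops a deterministic solver that comes within a factor $1+\varepsilon$ of the global optimum in time $n^{\kappa+1}$, up to factors polynomial in $m$, $\log n$, and the word length. Here $\kappa$ is an explicit integer within one of $\mu^2/[4\varepsilon(1+\varepsilon)]$, and no condition is imposed on the data. Conversely, any exponent below $\kappa$ would give an exponential speedup over exhaustive search for satisfiability of general Boolean circuits. Unless such a speedup exists, the optimal exponent of S-TLS is thus determined to within one, for every radius and every accuracy.

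## I. INTRODUCTION

Compressive sampling systems often work with a regression matrix that is only approximately known. The S-TLS criterion of [1] handles this uncertainty by combining the total least-squares (TLS) fit with $\ell_1$-norm regularization. The resulting problem is nonconvex. Its main global guarantee, [1, Prop. 2], bounds the number of bisection steps needed for a given additive accuracy. Each step, however, minimizes an indefinite quadratic by branch-and-bound, and the cost of doing so is not bounded.

Faster S-TLS iterations are available, but they are local methods [1], [2]. Efficient global solvers exist for TLS with a quadratic constraint [3] or a Tikhonov penalty [4], and they rely on the regularizer being quadratic. The closest results that apply to the $\ell_1$-ball are the approximation schemes for quadratic programs over a simplex, due to Bomze and de Klerk [5] and Barman [6]. They can replace the inner loop of [1], at the price of an additive error that grows with the column norms of the regression matrix. They do not bound the ratio of the attained cost to the optimal one.

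The present paper bounds this ratio uniformly over all data, and shows that the resulting tradeoff is essentially the best possible. Section II defines thresholds $\rho_0>\rho_1>\cdots$ that tend to one. Section III attains ratio $\rho_k$ by solving $O(n^k)$ Lasso-type problems. Section IV shows that any ratio below the same $\rho_k$ suffices to decide circuit satisfiability. Section V combines the two bounds into the main result, and Section VI concludes.

Several ingredients are borrowed. Enumerating sparse guesses and solving one convex program per guess follows [6], and the subproblems are convexified as in Charnes and Cooper [7]. The reduction splits the variables into groups as in Williams [8], and creates a gap with error-correcting codes in the spirit of [9], [10]. Circuits are checked by a variant of the interactive proof of Goldwasser, Kalai, and Rothblum [11], written as a linear program following Condon [12]. What is new is the threshold $\rho_k$, together with an algorithm and a reduction that both meet it.

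*Notation:* Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. The canonical vectors are $\mathbf e_i$, and $\mathbf x_S$ is $\mathbf x$ with its entries outside $S$ set to zero. The field with $q$ elements is $\mathbb F_q$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

Given $\mathbf y\in\mathbb Q^m$, $\mathbf A\in\mathbb Q^{m\times n}$, and a rational $\mu>0$, the problem treated in [1, Prop. 2] is

$$f^\star:=\min_{\|\mathbf x\|_1\le\mu}f(\mathbf x),\qquad f(\mathbf x):=\frac{\|\mathbf y-\mathbf A\mathbf x\|^2}{1+\|\mathbf x\|^2}.\tag{1}$$

A solver has *ratio* $\rho$ if it always returns a feasible $\hat{\mathbf x}$ with $f(\hat{\mathbf x})\le\rho f^\star$. All algorithms are deterministic, and each data entry has at most $L$ bits. The radius and the target ratio are treated as constants. The symbol $O^*(\cdot)$ hides factors polynomial in $m$, $L$, and $\log n$.

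For an integer $k\ge0$, define

$$\rho_k:=\max_{K\in\mathbb N,\ K>k}\ \frac{1+\mu^2/K}{1+k\mu^2/K^2},\qquad \varepsilon_k:=\rho_k-1=\max_{K>k}\frac{(K-k)\mu^2}{K^2+k\mu^2}.\tag{2}$$

The maximum is attained by finitely many $K$, called *extremal*. Clearly $\rho_0=1+\mu^2$, and $\varepsilon_k\le\mu^2/(4k)$ for $k\ge1$.

Two standard facts will be used.

**(F1)** Convex quadratic programs with rational data can be solved exactly in polynomial time [13].

**(F2)** A concave function on $\mathbb R^m$, given by an evaluation oracle with answers of polynomial length, can be maximized over a box to additive accuracy $\delta$ by a deterministic algorithm. The number of oracle calls and bit operations is polynomial in $m$, the encoding lengths, and $\log(1/\delta)$ [14, Thm. 4.3.13].

## III. A POLYNOMIAL-TIME S-TLS SOLVER

### A. Anchored Lasso Subproblems

The solver leaves the numerator of $f$ intact and approximates only the denominator, which does not involve the data. For an *anchor* $\mathbf w\in\mathbb R^n$, let

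$$\phi_{\mathbf w}(\mathbf x):=\frac{(1+\mathbf w^T\mathbf x)^2}{1+\|\mathbf w\|^2}.$$

If $\mathbf w$ is supported on $S$, then $1+\|\mathbf x_S\|^2-\phi_{\mathbf w}(\mathbf x)$ is the squared distance from $(1,\mathbf x_S)$ to the line spanned by $(1,\mathbf w)$. Hence

$$1+\|\mathbf x_S\|^2-\|\mathbf x_S-\mathbf w\|^2\le\phi_{\mathbf w}(\mathbf x)\le1+\|\mathbf x\|^2.\tag{3}$$

With $\mathcal X_{\mathbf w}:=\{\mathbf x:\|\mathbf x\|_1\le\mu,\ w_ix_i\ge0\ \forall i\}$, consider

$$\mathbf x_{\mathbf w}\in\arg\min_{\mathbf x\in\mathcal X_{\mathbf w}}\ \|\mathbf y-\mathbf A\mathbf x\|^2/\phi_{\mathbf w}(\mathbf x).\tag{4}$$

For $\mathbf w=\mathbf 0$, this is the constrained Lasso.

**Lemma 1:** *Problem (4) can be solved exactly in time $O^*(n)$, with polynomial dependence also on the bit lengths of $\mu$ and of the entries of $\mathbf w$.*

*Proof:* The set $\mathcal X_{\mathbf w}$ is the convex hull of $V:=\{\mathbf 0\}\cup\{\mathbf v=\pm\mu\mathbf e_i:\mathbf w^T\mathbf v\ge0\}$. For a convex combination $\mathbf x=\sum\theta'_{\mathbf v}\mathbf v$, put $\theta_{\mathbf v}:=\theta'_{\mathbf v}(1+\mathbf w^T\mathbf v)/(1+\mathbf w^T\mathbf x)$. This map is a bijection of the simplex, with inverse $\theta'_{\mathbf v}\propto\theta_{\mathbf v}/(1+\mathbf w^T\mathbf v)$. Moreover,

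$$\frac{\mathbf y-\mathbf A\mathbf x}{1+\mathbf w^T\mathbf x}=\sum_{\mathbf v\in V}\theta_{\mathbf v}\mathbf c_{\mathbf v},\qquad \mathbf c_{\mathbf v}:=\frac{\mathbf y-\mathbf A\mathbf v}{1+\mathbf w^T\mathbf v}.$$

Thus (4) asks for the minimum-norm point in the convex hull of at most $2n+1$ points of $\mathbb R^m$.

For nonempty $I\subseteq V$, let $N_I$ be the minimum squared norm over the hull of $\{\mathbf c_{\mathbf v}\}_{\mathbf v\in I}$. By Carathéodory's theorem and (F1), every $N_I$ is rational with denominator at most $2^P$, where $P$ is polynomial in $m$ and the bit lengths. Also, $N_I$ is the maximum of the concave function

$$\psi_I(\mathbf g):=2\min_{\mathbf v\in I}\mathbf g^T\mathbf c_{\mathbf v}-\|\mathbf g\|^2,$$

and this maximum is attained at the minimum-norm point.

Apply (F2) to $\psi_V$ with $\delta=2^{-2P-1}$, on a box containing all $\mathbf c_{\mathbf v}$ with unit margin. Each evaluation takes one pass over $V$. Collect in $I$ one minimizing $\mathbf v$ for each query, and one for the output $\hat{\mathbf g}$. The algorithm would run identically on $\psi_I$, so

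$$N_V\le N_I\le\psi_I(\hat{\mathbf g})+\delta=\psi_V(\hat{\mathbf g})+\delta\le N_V+\delta.$$

The bound on denominators forces $N_I=N_V$. Since $|I|$ is polynomial in $m$ and the bit lengths, applying (F1) to $I$ completes the computation. ∎

> **Algorithm 1:** Input $\mathbf y,\mathbf A,\mu$, and integers $k\ge0$, $J\ge1$.
>
> 1. List all $\mathbf w$ with at most $k$ nonzero entries, each a multiple of $\mu/J$ in $[-\mu,\mu]$.
> 2. Solve (4) for each listed $\mathbf w$.
> 3. Output the solution $\hat{\mathbf x}=\mathbf x_{\mathbf w}$ with the smallest cost $f$.

### B. Global Approximation Guarantee

Let $h(\mathbf x)$ be the sum of the $k$ largest squared entries of $\mathbf x$, and let $t(\mathbf x):=\|\mathbf x\|^2-h(\mathbf x)$. Both depend only on the sorted magnitudes of $\mathbf x$. For feasible $\mathbf x$, these belong to the set $\mathcal D$ of nonincreasing, nonnegative sequences with sum at most $\mu$. Define

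$$G(\mathbf x):=\rho_k[1+h(\mathbf x)]-1-\|\mathbf x\|^2=\varepsilon_k[1+h(\mathbf x)]-t(\mathbf x),$$

and let $\mathbf z^K\in\mathcal D$ have $K$ entries equal to $\mu/K$.

**Lemma 2:** *Let $k\ge1$. (a) On $\mathcal D$ it holds that $G\ge0$, with equality exactly at the $\mathbf z^K$ with $K$ extremal. (b) Each such $\mathbf z^K$ has an $\ell_2$-neighborhood in $\mathcal D$ on which $G(\mathbf x)\ge\rho_k\|\mathbf x-\mathbf z^K\|^2$.*

*Proof:* (a) If $t(\mathbf x)=0$, then $G(\mathbf x)>0$. Otherwise $\tau:=x_k>0$. Write $\sum_{i>k}x_i=(j+\theta)\tau$, with $j\ge0$ an integer and $0\le\theta<1$. The tail entries lie in $[0,\tau]$, so $t(\mathbf x)\le(j+\theta^2)\tau^2$. Since $h(\mathbf x)\ge k\tau^2$ and $(k+j+\theta)\tau\le\mu$,

$$\frac{t(\mathbf x)}{1+h(\mathbf x)}\le\frac{\mu^2(j+\theta^2)}{(k+j+\theta)^2+k\mu^2}.$$

The function $\theta\mapsto\mu^2(j+\theta^2)-\varepsilon_k[(k+j+\theta)^2+k\mu^2]$ is strictly convex, because $\varepsilon_k<\mu^2$. By (2), it is nonpositive at $0$ and $1$, and hence negative in between. This proves $G\ge0$. Equality requires that $\theta=0$, that $K=k+j$ be extremal, and that $K\tau=\mu$, $h=k\tau^2$, and $t=j\tau^2$. These conditions say that $\mathbf x=\mathbf z^K$.

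(b) Put $\tau=\mu/K$ and $\mathbf d=\mathbf x-\mathbf z^K$. Let $\alpha$ be the mean of $d_1,\dots,d_k$, let $-B$ be the mean of $d_{k+1},\dots,d_K$, and let $\sigma=\sum_{i>K}d_i\ge0$. Since $d_1\ge\cdots\ge d_K$, one has $d_i\ge-B$ for $i\le k$. The condition $\sum_id_i\le0$ reads

$$\sum_{i\le k}(d_i+B)+\sigma\le KB.$$

All terms on the left are nonnegative. Hence $B\ge0$, $d_1\le KB$, and $\sigma\le KB$. The positive parts of $\mathbf d$ therefore sum to at most $(K^2+K)B$, while $\sum_id_i\ge-KB$. It follows that $\|\mathbf d\|\le\|\mathbf d\|_1\le5K^2B$.

Expanding $G$ about $\mathbf z^K$ and using $\alpha\ge-B$ yields

$$G(\mathbf x)\ge2\tau[\varepsilon_kk\alpha+(K-k)B]-\|\mathbf d\|^2\ge2\tau(K-k-\varepsilon_kk)B-\|\mathbf d\|^2.$$

Here $K-k-\varepsilon_kk=(K-k)/(1+k\tau^2)>0$. Thus $G(\mathbf x)\ge c\|\mathbf d\|-\|\mathbf d\|^2$ for a constant $c>0$, which proves (b). ∎

**Proposition 1:** *(Global guarantee) Algorithm 1 solves at most $(2nJ+1)^k$ subproblems, and runs in time $O^*(n^{k+1})$ for fixed $k$ and $J$.*

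*(a) If $\eta:=k\mu^2/J^2<1$, then*

$$f(\hat{\mathbf x})\le\frac1{1-\eta}\min_{\|\mathbf x\|_1\le\mu}\frac{\|\mathbf y-\mathbf A\mathbf x\|^2}{1+h(\mathbf x)}\le\frac{\rho_k}{1-\eta}f^\star.\tag{5}$$

*(b) There is a $J$, depending only on $\mu$ and $k$, for which $f(\hat{\mathbf x})\le\rho_kf^\star$ for all data.*

*Proof:* The running time follows from Lemma 1. For $k=0$, the algorithm is the Lasso, and both claims follow from $1\le1+\|\mathbf x\|^2\le1+\mu^2$. Let $k\ge1$. By (3) and (4), each listed $\mathbf w$ and each $\mathbf x\in\mathcal X_{\mathbf w}$ satisfy

$$f(\hat{\mathbf x})\le f(\mathbf x_{\mathbf w})\le\|\mathbf y-\mathbf A\mathbf x\|^2/\phi_{\mathbf w}(\mathbf x).\tag{6}$$

Given a feasible $\mathbf x$, let $S$ index its $k$ largest magnitudes (all entries if $n<k$). Rounding $\mathbf x_S$ toward zero gives a listed $\mathbf w$ with $\mathbf x\in\mathcal X_{\mathbf w}$ and $\|\mathbf x_S-\mathbf w\|^2\le\eta$. Then $\phi_{\mathbf w}(\mathbf x)\ge(1-\eta)[1+h(\mathbf x)]$ by (3). Claim (a) follows from (6) and Lemma 2(a).

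For (b), note that $\mathcal D$ is compact in $\ell_2$, since it is closed and $0\le x_i\le\mu/i$. Remove from $\mathcal D$ open balls given by Lemma 2(b), with radius below $\mu/K$ around each extremal $\mathbf z^K$. On the remainder, the continuous function $G$ has a minimum $G_0>0$. Choose $J$ divisible by every extremal $K$, and so large that $\rho_k\eta\le G_0$.

Let $\mathbf x$ solve (1). If its sorted magnitudes lie in the ball around $\mathbf z^K$, take $w_i=(\mu/K)\,\mathrm{sign}(x_i)$ on $S$, and zero elsewhere. Otherwise, take the rounded anchor. In both cases $\mathbf w$ is listed, $\mathbf x\in\mathcal X_{\mathbf w}$, and $\rho_k\|\mathbf x_S-\mathbf w\|^2\le G(\mathbf x)$. By (3),

$$\rho_k\phi_{\mathbf w}(\mathbf x)\ge\rho_k[1+h(\mathbf x)]-G(\mathbf x)=1+\|\mathbf x\|^2,$$

and (6) completes the proof. ∎

**Remark 1:** *(Additive accuracy and sparse optima)* Since $f^\star\le\|\mathbf y\|^2$, the choice $k=\lceil\mu^2\|\mathbf y\|^2/(4\varepsilon)\rceil$ gives the guarantee $f(\hat{\mathbf x})\le f^\star+\varepsilon$ of [1, Prop. 2], whatever the matrix $\mathbf A$. If (1) has a $k$-sparse solution, the first inequality in (5) gives ratio $1/(1-\eta)$. This tends to one as $J$ grows, with no change in the exponent of $n$.

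**Remark 2:** *(Penalized S-TLS)* Suppose that $f+\lambda\|\cdot\|_1$ has a minimizer $\mathbf x^\star$ with $\|\mathbf x^\star\|_1\le\mu$, as always holds for $\mu=\|\mathbf y\|^2/\lambda$. Let $k\ge1$, $\eta<1$, and $\mathbf y,\mathbf A\ne\mathbf 0$. Run Algorithm 1 with the radii $\mu(1-\eta)^i$, $i\ge0$, until they fall below $r_0:=(\eta/3)\min\{1,\|\mathbf y\|/\max_j\|\mathbf A\mathbf e_j\|\}$. Keep the best of these outputs and $\mathbf 0$.

If $\|\mathbf x^\star\|_1\le r_0$, then $f(\mathbf x^\star)\ge(1-\eta)f(\mathbf 0)$. Otherwise, one radius lies between $\|\mathbf x^\star\|_1$ and $\|\mathbf x^\star\|_1/(1-\eta)$, and (5) applies. The penalized problem is therefore solved with ratio $\rho_k/(1-\eta)$ in time $O^*(n^{k+1})$.

## IV. COMPLEXITY LIMITS OF S-TLS

Fix $k$ and an extremal $K$. For a prime $q>K$, let

$$\mathcal C:=\{(Q(1),\dots,Q(K)):Q\in\mathbb F_q[X],\ \deg Q\le k\}.$$

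This Reed-Solomon code has $q^{k+1}$ words, and distinct words agree in at most $k$ positions. Its link with (2) is easiest to see in the following unconditional bound, obtained by the argument behind the Johnson bound.

**Proposition 2:** *(Number of anchors) Let $1\le\rho<\rho_k$. Suppose that $\max_{\mathbf w\in\mathcal W}\rho\,\phi_{\mathbf w}(\mathbf x)\ge1+\|\mathbf x\|^2$ for all feasible $\mathbf x$. Then $|\mathcal W|=\Omega(n^{k+1})$.*

*Proof:* For large $n$, choose a prime $q\in[n/(2K),n/K]$, and index $Kq$ coordinates by $\{1,\dots,K\}\times\mathbb F_q$. For $u\in\mathcal C$, let $\mathbf x^u$ equal $\mu/K$ at the positions $(j,u_j)$, and zero elsewhere. After normalization, the vectors $(1,\mathbf x^u)$ have pairwise inner products in $[0,1/\rho_k]$.

Suppose that one anchor serves $N$ of them. Their squared inner products with the normalized $(1,\mathbf w)$ sum to at least $N/\rho$. This sum is at most the largest eigenvalue of their Gram matrix, which is at most $1+N/\rho_k$. Hence $N\le(1/\rho-1/\rho_k)^{-1}$, whereas $q^{k+1}$ vectors must be served. ∎

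The rest of this section deals with arbitrary algorithms.

### A. From Linear Systems to S-TLS

A *$\zeta$-solution* of a system of linear constraints is a nonnegative vector that violates each constraint by at most $\zeta$. A *solution* is a $0$-solution.

**Lemma 3:** *Consider a system $\mathbf M\boldsymbol\xi=\mathbf b$ with $|M_{ij}|\le\Delta$. Let $\boldsymbol\Omega$ be diagonal with diagonal entries at least $\omega>0$, and let $0<\zeta\le1$. Put $R_0=\zeta/(1+\Delta/\omega)$ and $T=\lceil\mu/R_0\rceil$, and define*

$$\mathbf A=\begin{bmatrix}T\mathbf M\boldsymbol\Omega^{-1}\\T\mathbf 1^T\\\mathbf 0^T\end{bmatrix},\qquad\mathbf y=\begin{bmatrix}T\mathbf b\\T\mu\\1\end{bmatrix}.$$

*(a) If a solution satisfies $\mathbf 1^T\boldsymbol\Omega\boldsymbol\xi=\mu$, then $f^\star\le1/(1+\|\boldsymbol\Omega\boldsymbol\xi\|^2)$.*

*(b) If $U\ge0$ and all $\zeta$-solutions satisfy $\|\boldsymbol\Omega\boldsymbol\xi\|^2\le U$, then $f^\star\ge1/(1+U+\zeta)$.*

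*Proof:* For (a), take $\mathbf x=\boldsymbol\Omega\boldsymbol\xi$. For (b), let $\mathbf x=\mathbf x^+-\mathbf x^-$ be feasible, split into its positive and negative parts. Write $\|\mathbf y-\mathbf A\mathbf x\|^2=1+T^2R^2$ with $R\ge0$. If $R\ge R_0$, then $f(\mathbf x)\ge1$.

Otherwise, $2\|\mathbf x^-\|_1\le\mu-\mathbf 1^T\mathbf x<R_0$. The vector $\boldsymbol\Omega^{-1}\mathbf x^+$ then violates each equation by at most $R_0+\Delta R_0/\omega=\zeta$. Hence $\|\mathbf x\|^2\le U+R_0^2\le U+\zeta$. ∎

**Proposition 3:** *(NP-hardness) For every fixed $\mu$, problem (1) is NP-hard. Unless P = NP, ratio $1+\varepsilon$ cannot be attained in time polynomial in the input length and $1/\varepsilon$.*

*Proof:* Take an instance of the NP-complete one-in-three satisfiability problem [15] with $\nu$ variables. Introduce one unknown per literal. Require each complementary pair to sum to one, and likewise the three literals of each clause. Apply Lemma 3 with $\boldsymbol\Omega=(\mu/\nu)\mathbf I$ and $\zeta=\min\{1,\mu^2\}/(64\nu^2)$. A satisfying assignment gives $f^\star\le(1+\mu^2/\nu)^{-1}$.

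Suppose that every pair of a $\zeta$-solution has an entry below $1/4$. Rounding then makes each clause sum an integer within $3/4+4\zeta<1$ of one, so the instance is satisfiable. For an unsatisfiable instance, some pair therefore has both entries at least $1/4$, and

$$\|\boldsymbol\xi\|^2\le\nu(1+\zeta)^2-1/8\le\nu-5/64.$$

Thus $f^\star\ge[1+\mu^2/\nu-\mu^2/(16\nu^2)]^{-1}$. The two cases differ by a factor $1+\Omega(\nu^{-2})$. ∎

### B. Noise-Tolerant Linear Testers

The gap in Proposition 3 vanishes as $\nu$ grows. With a constant gap, a Boolean assignment can be read from a feasible point only up to small errors. The next notion describes linear constraints that can check such an imperfect assignment.

**Definition 1.** *A tester of order $H\ge\nu$ for $\mathcal S\subseteq\{0,1\}^\nu$ is a system of at most $H$ homogeneous linear equations and inequalities. Its coefficients lie in $[-1,1]$ and have a common denominator at most $H$. Its unknowns are $\gamma$, $\{b_{i,\sigma}\}_{i\le\nu,\,\sigma\in\{0,1\}}$, and some auxiliary ones. It has the following properties.*

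*(T1) For $\gamma=0$ and any $b_{i,\sigma}\ge0$, setting the auxiliary unknowns to zero gives a solution.*

*(T2) For each $a\in\mathcal S$, there is a solution with $\gamma=1$, $b_{i,a_i}=1$, and $b_{i,1-a_i}=0$ for all $i$, whose auxiliary unknowns sum to at most $H$.*

*(T3) For each $a\notin\mathcal S$ and $\zeta\ge0$, every $\zeta$-solution obeys $\gamma\le H(\max_ib_{i,1-a_i}+\zeta)$.*

The usual gate-by-gate relaxation of a circuit can double the error at each layer. The construction below loses only a factor of two over the whole circuit.

**Lemma 4:** *(a) The set accepted by a Boolean circuit of size $s$ has a tester of order $H=2^{O(\log^2s)}$, with at most $H$ auxiliary unknowns.*

*(b) Consider a formula in conjunctive normal form (CNF) with $s$ clauses and $\nu+\nu'$ variables. The assignments of the first $\nu$ variables that extend to satisfying ones have a tester of order $H=(s+1)\nu$, with $2^{\nu'}$ auxiliary unknowns.*

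*Both testers can be constructed in time $H^{O(1)}$ per unknown.*

*Proof:* (a) Assume NAND gates, and number the nodes $1,\dots,s$ in topological order, with the $\nu$ inputs first and the output last. Let $D=\lceil\log_2s\rceil$, and choose a prime $\pi\in[4Ds,8Ds]$. Assign distinct points $\iota_g\in\{0,1\}^D$ to the nodes. Let $\chi_g$ be the multilinear polynomial over $\mathbb F_\pi$ that equals one at $\iota_g$ and zero elsewhere on $\{0,1\}^D$.

For an input $a$, let $\mathrm{val}(g)$ be the value of node $g$, and put $P_g:=\sum_{i\le g}\mathrm{val}(i)\chi_i$. Then $P_0=0$, and $P_g=P_{g-1}+a_g\chi_g$ for $g\le\nu$. A gate $g$ fed by $g'$ and $g''$ satisfies

$$P_g(X)=P_{g-1}(X)+[1-P_{g-1}(\iota_{g'})P_{g-1}(\iota_{g''})]\chi_g(X).\tag{7}$$

A *state* at level $g\in\{0,\dots,s\}$ is a triple $(g,X,c)$ with $X\in\mathbb F_\pi^D$ and $c\in\mathbb F_\pi$. It represents the claim $P_g(X)=c$. The *moves* available at a state do not depend on $a$, and are as follows.

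- For $g>\nu$, let $\Gamma$ be the curve of degree at most two with $\Gamma(0)=X$, $\Gamma(1)=\iota_{g'}$, and $\Gamma(2)=\iota_{g''}$. A move is a univariate polynomial $Q$ of degree at most $2D$ such that $c=Q(0)+[1-Q(1)Q(2)]\chi_g(X)$. For each $\alpha\in\mathbb F_\pi$, it sends a fraction $1/\pi$ of its flow to $(g-1,\Gamma(\alpha),Q(\alpha))$.
- For $1\le g\le\nu$, a move is a bit $\sigma$. It sends its flow to $(g-1,X,c-\sigma\chi_g(X))$.
- For $g=0$, there is one terminal move if $c=0$, and no move otherwise.

The auxiliary unknowns are the flows on the state-move pairs. The tester requires outflow to equal inflow at every state, where $(s,\iota_s,1)$ has inflow $\gamma$ and the other states at level $s$ have none. For $1\le g\le\nu$, it also requires the total flow on the moves $\sigma$ at level $g$ to be at most $b_{g,\sigma}$. There are at most $(s+1)\pi^{3D+2}=2^{O(\log^2s)}$ flows.

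Property (T1) is immediate. For (T2), route a unit flow along the moves $Q=P_{g-1}\circ\Gamma$ and $\sigma=a_g$. This flow visits only true claims, and by (7) the moves it uses are available.

For (T3), fix a rejected $a$, and put $e=\max_ib_{i,1-a_i}$ and $E=(\pi^{D+1}+1)\zeta$. Let $F_g$ be the total inflow to the false claims at level $g$, so that $F_s=\gamma$. By (7), every move from a false claim at a gate has $Q\ne P_{g-1}\circ\Gamma$. These polynomials agree at no more than $2D$ points, and $2D/\pi\le1/(2s)$. At an input level, the move $\sigma=a_g$ takes a false claim to a false claim. Hence

$$F_{g-1}\ge\Big(1-\frac1{2s}\Big)F_g-E\quad(g>\nu),\qquad F_{g-1}\ge F_g-e-E\quad(1\le g\le\nu).$$

False claims at level zero have no moves, so $F_0\le E$. Since $(1-1/(2s))^s\ge1/2$, it follows that $\gamma/2\le\nu e+(s+1)E$. This is (T3) for a suitable $H=2^{O(\log^2s)}$.

(b) Use unknowns $\theta(a')$ for $a'\in\{0,1\}^{\nu'}$, and require $\sum_{a'}\theta(a')=\gamma$. For each clause, require

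$$\sum_{a'\text{ not satisfying the clause}}\theta(a')\ \le\sum_{(i,\sigma):\ a_i=\sigma\text{ satisfies the clause}}b_{i,\sigma}.$$

Property (T1) is immediate, and (T2) holds with a point mass on a satisfying extension. If $a$ has no such extension, each $a'$ fails some clause that $a$ leaves unsatisfied. Summing over those clauses gives $\gamma\le\zeta+s(\nu\max_ib_{i,1-a_i}+\zeta)$, which implies (T3). ∎

### C. A Reduction Attaining the Threshold

**Lemma 5:** *Fix $\mu$, $k$, and $1\le\rho<\rho_k$. Given a tester of order $H$ for $\mathcal S$ with $N_0$ auxiliary unknowns, one can construct an instance of (1) with*

$$m=H^{O(1)},\qquad L=O(\log H),\qquad n\le(2^{\nu/(k+1)}+N_0)H^{O(1)},$$

*such that any output of ratio $\rho$ reveals whether $\mathcal S$ is empty. Apart from reading this output, the construction and the decision take time $nH^{O(1)}$.*

*Proof:* Let $\beta\in(0,\min\{1,\mu\})$ be a rational constant, to be chosen last. Take the smallest prime $q\ge10KH\nu/\beta^2$, and put $\zeta=q^{-2}$.

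*Construction.* Split the $\nu$ bits into groups $1,\dots,k+1$ of size at most $\lceil\nu/(k+1)\rceil$. Let $d\le\nu$ be the least positive integer with $q^d\ge2^{\lceil\nu/(k+1)\rceil}$. A *label* $\ell$ is a polynomial over $\mathbb F_q$ of degree below $d$. For each group, fix a map from the labels onto the assignments of that group.

Introduce unknowns $p_j(\ell)$ for $1\le j\le K$, and $z_r(u)$ for $r\in\mathbb F_q$ and $u\in\mathcal C$. For all $j$ and all $r,\alpha\in\mathbb F_q$, impose

$$\sum_\ell p_j(\ell)=1,\qquad\sum_{u:\,u_j=\alpha}z_r(u)=\sum_{\ell:\,\ell(r)=\alpha}p_j(\ell).\tag{8}$$

For each pair $(r,u)$, add a copy of the tester with its own auxiliary unknowns. In this copy, for bit $i$ in group $j$, substitute

$$\gamma=z_r(u),\qquad b_{i,\sigma}=\sum_{\ell:\ \ell(r)=u_j,\ \ell\text{ sets bit }i\text{ to }\sigma}p_j(\ell).\tag{9}$$

*The case $\mathcal S\ne\emptyset$.* Choose labels $\ell_1,\dots,\ell_{k+1}$ encoding some $a\in\mathcal S$. Extend them to $\ell_1,\dots,\ell_K$ by coefficientwise interpolation of degree at most $k$ in the index $j$. Then $u^r:=(\ell_j(r))_{j\le K}$ belongs to $\mathcal C$ for every $r$. Let $p_j$ be the point mass at $\ell_j$, and $z_r$ the point mass at $u^r$. Constraints (8) hold. The copies $(r,u^r)$ are satisfied using (T2), and the others using (T1). This solution has

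$$\sum_j\|p_j\|^2=K.\tag{10}$$

*The case $\mathcal S=\emptyset$.* It will be shown that every $\zeta$-solution has

$$\sum_j\|p_j\|^2\le k+3K\beta.\tag{11}$$

Define the collision masses

$$c_j(r):=\sum_{\ell\ne\ell':\ \ell(r)=\ell'(r)}p_j(\ell)p_j(\ell').$$

Each $p_j$ has mass at most two, and distinct labels agree at fewer than $\nu$ points. By averaging, some $r$ satisfies $\sum_jc_j(r)\le4K\nu/q$. Fix this $r$.

Suppose that $z_r(u)>\beta$ for some $u$. By (8), the fiber $\{\ell:\ell(r)=u_j\}$ has $p_j$-mass $M_j\ge\beta-\zeta\ge\beta/2$. Let $\ell_j$ be its heaviest label. Summing over the fiber gives

$$c_j(r)\ge\sum_{\ell:\,\ell(r)=u_j}p_j(\ell)[M_j-p_j(\ell)]\ge M_j[M_j-p_j(\ell_j)].$$

The other labels in the fiber thus have total mass at most $8K\nu/(q\beta)$. Let $a$ be the assignment encoded by $\ell_1,\dots,\ell_{k+1}$. By (9), the same bound applies to every $b_{i,1-a_i}$ in the copy $(r,u)$. Since $a\notin\mathcal S$, (T3) yields

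$$\beta<z_r(u)\le H\Big(\frac{8K\nu}{q\beta}+\zeta\Big)\le\frac{9KH\nu}{q\beta}<\beta,$$

a contradiction. Hence $z_r(u)\le\beta$ for all $u$.

By (8), $Z:=\sum_uz_r(u)\le1+(q+1)\zeta\le1+2/q$. With $Z_j(\alpha):=\sum_{u:\,u_j=\alpha}z_r(u)$, the same constraints give

$$\|p_j\|^2\le\sum_\alpha[Z_j(\alpha)+\zeta]^2\le\sum_\alpha Z_j(\alpha)^2+5\zeta.$$

Since distinct codewords agree in at most $k$ positions,

$$\sum_{j,\alpha}Z_j(\alpha)^2=\sum_{u,u'}z_r(u)z_r(u')\,|\{j:u_j=u'_j\}|\le kZ^2+K\beta Z.$$

Therefore $\sum_j\|p_j\|^2\le k+8K/q+2K\beta+5K/q^2$. This implies (11), because $q\ge10/\beta$.

*Embedding.* Convert the inequalities to equations using nonnegative slacks. In the solution leading to (10), each slack is at most $1+\nu+H\le3H$. All unknowns other than the $p_j(\ell)$ therefore sum to at most $B:=5H^2q^{k+2}$. Add one more unknown to this sum, and require the total to equal $B$.

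Apply Lemma 3 with $\Delta=\nu$. Give weight $\tau:=(\mu-\beta)/K$ to each $p_j(\ell)$, and weight $\beta/B$ to every other unknown. Solutions then have total weight $\mu$. In a $\zeta$-solution, the other unknowns contribute at most $4\beta^2$ to $\|\boldsymbol\Omega\boldsymbol\xi\|^2$. Using (10), (11), and $\zeta\le\beta$,

$$\mathcal S\ne\emptyset\ \Rightarrow\ f^\star\le\frac1{1+K\tau^2},\qquad\mathcal S=\emptyset\ \Rightarrow\ f^\star\ge\frac1{1+(k+3K\beta)\tau^2+4\beta^2+\beta}.$$

As $\beta\to0$, the second bound divided by the first tends to $(1+\mu^2/K)/(1+k\mu^2/K^2)=\rho_k$. Fix $\beta$ so that this quotient exceeds $\rho$. Evaluating $f(\hat{\mathbf x})$ to a small constant accuracy then separates the two cases, and $O(\log(nH))$ bits of each entry of $\hat{\mathbf x}$ suffice for this.

The instance has $O(Hq^{k+2})$ rows and $O(q^d+q^{k+2}(N_0+H))$ columns. The numbers $q$, $B$, and $T$, and all numerators and denominators, are $H^{O(1)}$. The stated bounds follow. ∎

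**Proposition 4:** *(Cost of any ratio below $\rho_k$) Fix $\mu$, $k$, $1\le\rho<\rho_k$, and $0<\delta\le1$.*

*(a) Let $k\ge1$. If ratio $\rho$ is attainable in time $O^*(n^{k+1-\delta})$, then satisfiability of circuits with $\nu$ inputs and size $s$ is decidable in time*

$$2^{(1-\delta/(k+1))\nu+O(\log^2s)}.$$

*(b) If ratio $\rho$ is attainable in time $O^*(n^{k+2-\delta})$, then satisfiability of CNF formulas with $\nu$ variables and $s$ clauses of any width is decidable in time $2^{(1-\delta/(k+2))\nu}(s\nu)^{O(1)}$.*

*Proof:* For (a), Lemmas 4(a) and 5 give $n\le2^{\nu/(k+1)+O(\log^2s)}$ and $m,L\le2^{O(\log^2s)}$. For (b), let $\lfloor\nu/(k+2)\rfloor$ of the variables play the role of the last $\nu'$ variables in Lemma 4(b). Lemma 5 then gives $n\le2^{\nu/(k+2)}(s\nu)^{O(1)}$ and $m,L\le(s\nu)^{O(1)}$. In both cases the assumed exponent is at least one, so the resulting time bound also covers the construction. ∎

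## V. THE ACCURACY-COMPLEXITY TRADEOFF

Proposition 4 is unconditional. It becomes a lower bound under the following assumption.

**(as1)** *For every $\delta>0$ there is a $c$ such that satisfiability of circuits with $\nu$ inputs and size $\nu^c$ cannot be decided in time $O(2^{(1-\delta)\nu})$.*

If (as1) failed, exhaustive search could be sped up exponentially for every efficiently checkable property of $\nu$-bit strings. The assumption concerns unrestricted circuits. Neither the exponential time hypothesis (ETH) for 3-SAT nor its strong form for bounded clause width is assumed; see [16] for the recent move away from ETH.

**Proposition 5:** *(Exponent of S-TLS) Fix a rational $\mu>0$ and any $\varepsilon>0$, and let*

$$\kappa:=\left\lceil\max_{K\in\{0,1,2,\dots\}}\frac{K(\mu^2-\varepsilon K)}{(1+\varepsilon)\mu^2}\right\rceil,\qquad\Lambda:=\frac{\mu^2}{4\varepsilon(1+\varepsilon)}.$$

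*Then $\Lambda-1/4\le\kappa<\Lambda+1$, and problem (1) can be solved with ratio $1+\varepsilon$ in time $O^*(n^{\kappa+1})$. Under (as1), it cannot be solved with this ratio in time $O^*(n^{\kappa-\delta})$ for any $\delta>0$.*

*Proof:* By (2), $\rho_k\le1+\varepsilon$ holds exactly when $K(\mu^2-\varepsilon K)\le k(1+\varepsilon)\mu^2$ for all $K>k$. This inequality is automatic for $K\le k$. Hence $\kappa$ is the least $k$ with $\rho_k\le1+\varepsilon$, and Proposition 1(b) gives the solver.

For $\kappa\ge2$, the lower bound is Proposition 4(a) with $k=\kappa-1$. For $\kappa\le1$, take $m=1$, $y=1$, and $\mathbf A=\mathbf e_i^T/\mu$ with $i$ unknown. Then $f^\star=0$, so the solver must locate $i$, which takes time $\Omega(n)$.

Finally, the maximum defining $\kappa$ equals $\Lambda-\varepsilon\theta^2/[(1+\varepsilon)\mu^2]$, where $\theta$ is the distance from $\mu^2/(2\varepsilon)$ to the nearest integer. Since $\theta\le\min\{1/2,\mu^2/(2\varepsilon)\}$, the subtracted term is at most $1/4$. ∎

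For illustration, let $\mu=1$. The identity $K^2+k-(4k+1)(K-k)=(K-2k)(K-2k-1)$ shows that $\rho_k=1+1/(4k+1)$. The first few thresholds are as follows.

| Ratio | Time of Algorithm 1 | Exponent needed for any smaller ratio, under (as1) |
|---|---|---|
| $6/5$ | $O^*(n^2)$ | at least $2$ |
| $10/9$ | $O^*(n^3)$ | at least $3$ |
| $14/13$ | $O^*(n^4)$ | at least $4$ |

**Remark 3:** *(The remaining factor of $n$)* The two bounds in Proposition 5 differ by the cost of scanning the columns of $\mathbf A$ in each subproblem. By Proposition 4(b), the exponent $\kappa+1$ is exactly optimal if (as1) holds even for CNF formulas of unrestricted width. That assumption is considerably stronger, and nothing else in the paper depends on it.

## VI. CONCLUDING REMARKS

Global S-TLS optimization was shown to admit a polynomial-time approximation scheme with relative error, for every fixed radius and arbitrary data. Under (as1), its exponent is optimal to within one, so the leading term $\mu^2/[4\varepsilon(1+\varepsilon)]$ is exact, including its constant. The same threshold arises on both sides because the $k$ largest entries of a flat $K$-sparse vector carry a fraction $k/K$ of its energy, while distinct Reed-Solomon codewords agree in at most that fraction of their positions.

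The guarantees are worst-case statements about the S-TLS cost, and no claim is made about practical speed or estimation error. The lower bounds concern the constrained form (1). The exact tradeoff for the penalized form, and the last unit in the exponent under (as1) alone, remain open.
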